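# Quantum Hypothesis Testing with Lists: A Multiple Chernoff Bound and the Price of Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrimination among $M$ quantum states when the answer may be a list of $L$ candidates. For $L=1$, the multiple quantum Chernoff bound says that the hardest pair of states sets the error exponent. For commuting states and any $L$, the hardest subfamily of $L+1$ states does. We determine, up to a universal constant, how much of this principle survives in general. For faithful finite-dimensional states, the list exponent is at least $1/\min\{2L,M-L\}$ times that of the hardest subfamily, so the loss is bounded independently of the dimension and of $M$. Conversely, for $L\geq 2$, no factor larger than $1/\min\{\lfloor L/2\rfloor,M-L\}$ is valid. In particular, the optimal factor is exactly $1/(M-L)$ when $M\le 3L/2$. Our measurement is constructed by solving $\bar\partial$-equations on the projective space of purifications.

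## 1. Introduction

Many error bounds in statistics reduce a problem with many hypotheses to problems with few. Suppose that a quantum system is in one of the states $\rho_1,\dots,\rho_M$, and that the statistician must name $L<M$ hypotheses, one of which should be the true one. A strategy is a positive operator-valued measure (POVM) $\{\Lambda_T\}$ indexed by the $L$-element subsets $T$ of $[M]:=\{1,\dots,M\}$. The minimum error and its exponent are

$$
\operatorname{Err}^\star_L(\rho_1,\dots,\rho_M):=\min_{\{\Lambda_T\}}\sum_T\sum_{i\notin T}\operatorname{Tr}[\rho_i\Lambda_T],\qquad
E_L:=\liminf_{n\to\infty}-\frac1n\log \operatorname{Err}^\star_L(\rho_1^{\otimes n},\dots,\rho_M^{\otimes n}).
$$

We omit priors, since fixed positive priors do not affect exponents.

The smallest nontrivial subproblems involve a set $S$ of $L+1$ hypotheses, one of which must be ruled out. This task is *state exclusion* [3], and its exponent has been studied in [11, 15]. We denote that exponent by $C(S)$ and put

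$$
C_L:=\min_{|S|=L+1}C(S).
$$

Every list omits an element of $S$, so $E_L\le C_L$. For commuting states, keeping the $L$ largest likelihoods gives

$$
\operatorname{Err}^\star_L(\rho_1,\dots,\rho_M)\le\sum_{|S|=L+1}\operatorname{Err}^\star_L\big((\rho_i)_{i\in S}\big),\tag{1}
$$

and hence $E_L=C_L$.

For $L=1$, the quantum theory matches the classical one. Here $C(S)$ is the quantum Chernoff distance [1, 17]. Nussbaum and Szkoła proved $E_1\ge C_1/3$ [18], Audenaert and Mosonyi raised this to $C_1/2$ [2], and Li obtained $E_1=C_1$ [14]. Cheng and Liu [8] recently proved (1) for $L=1$ and arbitrary states, with an extra factor $8$. Lee and Lami [13] lowered this factor to its optimal value $4$.

For $L\ge2$, the one-shot route is closed. Take $L+2$ distinct pure qubit states that include $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. Any $L+1$ of them contain an orthogonal pair, so the right-hand side of (1) vanishes. The left-hand side is positive, because no nonzero qubit effect annihilates two distinct pure states. (See [12] for zero-error lists in general.) This example leaves the exponents open, and we have not found the following question in the literature:

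$$
\textit{To what extent do the subfamilies of }L+1\textit{ states control the list exponent?}\tag{Q}
$$

Our first main result is that they control it up to a factor depending only on the list size. For faithful states in any finite dimension (Theorem 3.1),

$$
\boxed{\ \frac{C_L}{\min\{2L,\;M-L\}}\le E_L\le C_L .\ }\tag{2}
$$

The denominator $M-L$ is elementary: divide the copies into batches and eliminate one hypothesis per batch. The substance of (2) is the denominator $2L$, which requires arbitrarily many incompatible exclusion tests to share the same copies. To our knowledge, no such comparison independent of $M$ was available for any $L\ge2$.

The quantum union bound used in [8] does not help here, because a very reliable exclusion test can have a random outcome and disturb the state strongly. We instead encode the tests as plurisubharmonic weights, add the weights, and convert the sum back into a measurement.

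Our second main result is that a loss of this order really occurs. Let $r(M,L)$ be the infimum of $E_L/C_L$ over faithful finite-dimensional families with $C_L>0$. For $L\ge2$, Theorems 3.1 and 5.1 give

$$
\boxed{\ \frac1{\min\{2L,\;M-L\}}\le r(M,L)\le\frac1{\min\{\lfloor L/2\rfloor,\;M-L\}} .\ }\tag{3}
$$

Thus $r(M,L)$ has order $1/\min\{L,M-L\}$, whereas its classical counterpart equals $1$. For $M\le3L/2$ the two sides coincide, so in the worst case no collective measurement improves on eliminating the hypotheses one at a time. We do not determine the exact value of $r(M,L)$ for larger $M$.

The closest precedent for the upper bound is due to Mosonyi, Szilágyi and Weiner [16]. They showed that testing one state against two can be exponentially harder than testing it against either one.

Section 2 collects notation and standard facts. Section 3 proves (2), using a construction of measurements given in Section 4. Section 5 proves the upper bound in (3). The appendices supply a regularization lemma and a division lemma.

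## 2. Notation and Preliminaries

Let $\mathcal H$ be finite-dimensional, and let $X$ be the projective space of $\mathcal H\otimes\mathcal H$, of complex dimension $\nu$. Points of $X$ are represented by unit vectors. We set

$$
\sigma_z:=\operatorname{Tr}_2|z\rangle\langle z|,\qquad \delta(z,w):=-\log|\langle z|w\rangle|^2\in[0,\infty].
$$

The space $X$ carries the Fubini–Study form $\omega=\mathrm i\partial\bar\partial\log\|z\|^2$ and the invariant probability measure. The letter $c$ denotes positive constants independent of $n$.

**Definition 2.1 (Admissible weights).** A function $u:X\to[0,\infty]$ is *admissible* if $\log\|z\|^2-u$ is plurisubharmonic, or identically $-\infty$, on the nonzero vectors of $\mathcal H\otimes\mathcal H$. For smooth $u$, this means $\mathrm i\partial\bar\partial u\le\omega$.

**Fact 2.2 (Random purification [7, 19]).** For every POVM $\{\Lambda_T\}$ on $\operatorname{Sym}^n(\mathcal H\otimes\mathcal H)$ there is a POVM $\{\Lambda'_T\}$ on $\mathcal H^{\otimes n}$ with the following property. For every state $\rho$, $\operatorname{Tr}[\rho^{\otimes n}\Lambda_T']$ is the mean of $\langle z^{\otimes n}|\Lambda_T|z^{\otimes n}\rangle$ over a uniformly random purification $z$ of $\rho$.

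Let $H_n$ be the space of holomorphic sections of the line bundle $\mathcal O(n)$ on $X$, that is, of homogeneous polynomials of degree $n$. Its dimension is $D_n=\binom{n+\nu}{\nu}$. Let $P$ be the orthogonal projection from the $L^2$ sections onto $H_n$. We identify operators with their integral kernels.

**Fact 2.3 (Bergman kernel).**

(i) The map $y\mapsto\sqrt{D_n}\langle y|z^{\otimes n}\rangle$ is antiunitary from $\operatorname{Sym}^n(\mathcal H\otimes\mathcal H)$ onto $H_n$. Hence a POVM $\{\Lambda_T\}$ on $H_n$ defines a measurement whose outcome probabilities on $z^{\otimes n}$ are $\Lambda_T(z,z)/D_n$.

(ii) The kernel of $P$ satisfies $|P(z,w)|=D_ne^{-n\delta(z,w)/2}$. For fixed $a>0$ and $j\in\{0,1\}$, the beta integral gives

$$
D_n\int_X\delta(z,w)^{j/2}e^{-an\delta(z,w)}\,\mathrm dw\le c\,n^{-j/2}.\tag{4}
$$

**Fact 2.4 (Weighted $\bar\partial$-estimate [9, Chapters VI–VII]).** Let $\varphi$ be smooth and real, with $\mathrm i\partial\bar\partial\varphi\le\kappa\omega$ for some $\kappa<1$. Give the $\mathcal O(n)$-valued $(0,q)$-forms the norm $\|e^{n\varphi/2}f\|_{L^2}$. Let $B$ be the corresponding orthogonal projection onto $H_n$, extended by zero in positive degrees. There is an operator $h$ of degree $-1$, continuous on smooth forms, such that

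$$
\bar\partial h+h\bar\partial=\mathbf 1-B,\qquad \|e^{n\varphi/2}hf\|\le c\,n^{-1/2}\|e^{n\varphi/2}f\| .
$$

Indeed, by the Bochner–Kodaira–Nakano inequality, the weighted Laplacian satisfies $\Box\ge cn$ in positive degrees. There one takes $h=\bar\partial^*\Box^{-1}$.

## 3. The Multiple Chernoff Bound for Lists

**Theorem 3.1 (List Chernoff bound).** For all states $\rho_1,\dots,\rho_M$ and $1\le L<M$, we have $E_L\ge C_L/(M-L)$. If the states are faithful and finite-dimensional, then also

$$
E_L\ge\frac{C_L}{2L}.
$$

*Remark 3.2 (Comparisons).* For $L=1$ the second bound has the constant $1/2$ of [2], and is weaker than the exact results [8, 14]. Section 5 shows that those results do not extend to any $L\ge2$. Faithfulness is used only in Step 1 below.

*Remark 3.3 (General decision problems).* One may allow an arbitrary nonempty family of lists of size at most $L$. The second bound and its proof remain valid when $C_L$ is replaced by the least exclusion exponent of a set contained in no allowed list.

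*Proof of Theorem 3.1.* For the first claim, form $M-L$ batches of $\lfloor n/(M-L)\rfloor$ copies. On each batch, run an optimal exclusion test for some $L+1$ surviving hypotheses and discard the excluded one. The classical union bound gives the claim.

The second claim takes three steps. We may assume $C_L>0$. Fix $0<E<C_L$, $\eta>0$ and $\kappa\in(0,1)$.

**Step 1: From tests to weights.** By faithfulness,

$$
\lambda_i(z):=\log\big\|\rho_i^{-1/2}\sigma_z\rho_i^{-1/2}\big\|_\infty
$$

is continuous on $X$. It vanishes on the purifications of $\rho_i$. Choose a smooth $v_i$ with $E-\eta-\lambda_i\le v_i\le E-\lambda_i$, and define the envelope

$$
\hat u_i:=\inf\{u:\ u\text{ admissible},\ u\ge v_i\}.
$$

Let $|S|=L+1$. For all large $m$ there is a POVM $\{G_i\}_{i\in S}$ on $\mathcal H^{\otimes m}$ with $\operatorname{Tr}[\rho_i^{\otimes m}G_i]\le e^{-mE}$. The function

$$
g_i(z):=-\frac1m\log\big\|(G_i^{1/2}\otimes\mathbf 1)z^{\otimes m}\big\|^2=-\frac1m\log\operatorname{Tr}[\sigma_z^{\otimes m}G_i]
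$$

is admissible, because the logarithm of the norm of a holomorphic map is plurisubharmonic. From $\sigma_z\le e^{\lambda_i(z)}\rho_i$ we get $g_i\ge E-\lambda_i$, and so $g_i\ge\hat u_i$. By $\sum_iG_i=\mathbf 1$ and the Cauchy–Schwarz inequality,

$$
|\langle z|w\rangle|^m\le\sum_{i\in S}e^{-m(g_i(z)+g_i(w))/2}\le\sum_{i\in S}e^{-m(\hat u_i(z)+\hat u_i(w))/2}.
$$

Letting $m\to\infty$ gives $\min_{i\in S}[\hat u_i(z)+\hat u_i(w)]\le\delta(z,w)$. Since $S$ was arbitrary,

$$
\#\{i:\ \hat u_i(z)+\hat u_i(w)>\delta(z,w)\}\le L\qquad\text{for all }z,w\in X.\tag{5}
$$

Taking $w=z$ shows that at most $L$ of the $\hat u_i$ are positive at any point.

**Step 2: Adding the weights.** By Lemma A.1, each $\hat u_i$ is continuous, and there are $\tau>0$ and smooth $\tilde u_i\ge0$ with

$$
\mathrm i\partial\bar\partial\tilde u_i\le2\omega,\qquad \hat u_i-\eta\le\tilde u_i\le(\hat u_i-\tau)_+ .
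$$

Put $u_i:=\frac{\kappa}{2L}\tilde u_i$ and $\varphi_I:=\sum_{i\notin I}u_i$ for $I\subseteq[M]$. Each point lies in the support of at most $L$ of the $u_i$. Therefore, however large $M$ is,

$$
\mathrm i\partial\bar\partial\varphi_I\le\kappa\omega\qquad\text{for all }I\subseteq[M].\tag{6}
$$

For each list $T$, define

$$
\Omega_T:=\{(z,w):\ \hat u_i(z)+\hat u_i(w)<\delta(z,w)+\tau\ \text{ for all }i\notin T\}.
$$

These sets are open, and they cover $X\times X$ by (5). On $\Omega_T$ we have $\tilde u_i(z)+\tilde u_i(w)\le\delta(z,w)$ for every $i\notin T$. At any $(z,w)$, at most $2L$ of these sums are nonzero. Hence, for any lists $T_0,\dots,T_q$ with intersection $I$,

$$
\varphi_I(z)+\varphi_I(w)\le\kappa\,\delta(z,w)\qquad\text{on }\Omega_{T_0}\cap\dots\cap\Omega_{T_q}.\tag{7}
$$

**Step 3: Error analysis.** By (6) and (7), Theorem 4.1 below applies. Transfer its POVM to $\mathcal H^{\otimes n}$ using Facts 2.3(i) and 2.2. If $i\notin T$ and $z$ purifies $\rho_i$, then $\varphi_T(z)\ge u_i(z)\ge\kappa(E-2\eta)/(2L)$. Thus

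$$
\operatorname{Err}^\star_L(\rho_1^{\otimes n},\dots,\rho_M^{\otimes n})\le c\,n^{2\nu}\exp\Big(-\frac{n\kappa(E-2\eta)}{2L}\Big)
$$

for all large $n$. Take the exponent, and then let $\eta\to0$, $\kappa\to1$ and $E\to C_L$. ∎

## 4. From Weights to Measurements

An approximate resolution of the identity would not suffice for Theorem 3.1, since its defect could exceed the error we are bounding. The next theorem produces an exact one.

**Theorem 4.1 (Realization of weights).** Let $u_1,\dots,u_M\ge0$ be smooth on $X$, let $\varphi_I=\sum_{i\notin I}u_i$, and let $\{\Omega_T\}$ be an open cover of $X\times X$ indexed by the lists. Suppose that (6) and (7) hold for some $\kappa\in(0,1)$. Then for all large $n$ there is a POVM $\{\Lambda_T\}$ on $H_n$ such that

$$
\Lambda_T(z,z)\le c\,n^{2\nu}e^{-n\varphi_T(z)}\qquad\text{for all }T\text{ and }z.
$$

Let $W_I$ denote multiplication by $e^{n\varphi_I/2}$, and let $B_I,h_I$ be the operators of Fact 2.4 for $\varphi_I$. Adjoints and unmarked norms refer to the unweighted $L^2$ space. For an operator $A$, put

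$$
\|A\|_{(I)}:=\|W_IAW_I\|_\infty .
$$

We write $A\approx_IA'$ if $\|A-A'\|_{(I)}\le cn^{-1/2}$. Because $u_i\ge0$,

$$
I\subseteq I'\quad\Longrightarrow\quad\|A\|_{(I')}\le\|A\|_{(I)}.\tag{8}
$$

*Proof.* **Step 1: An exact, almost positive decomposition.** Choose smooth real functions $\psi_T$ supported in $\Omega_T$ with $\sum_T\psi_T^2=1$. Set $\chi_T:=\psi_T^2$ and $\phi_T(z):=\psi_T(z,z)$. By (7) on the diagonal,

$$
u_i=0\ \text{ on }\operatorname{supp}\phi_T\qquad\text{for all }i\notin T.\tag{9}
$$

Lemma B.1 gives operators $A_T=PA_TP$ with $\sum_TA_T=P$ and $A_T\approx_T\chi_T(z,w)P(z,w)$.

The smooth function $\chi_T(z,w)-\phi_T(z)\phi_T(w)$ vanishes on the diagonal, so its modulus is at most $c\sqrt{\delta(z,w)}$. On its support, $\varphi_T(z)+\varphi_T(w)\le\kappa\delta(z,w)$, by (7) and (9). Schur's test and (4) with $j=1$ give

$$
A_T\approx_T\phi_TP\phi_T .\tag{10}
$$

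Taking Hermitian parts, we may assume $A_T=A_T^\dagger$.

**Step 2: A reserve of positivity.** Let $\Pi_T$ be the orthogonal projection onto $W_TH_n$, and set

$$
Q_T:=W_T^{-1}\Pi_T,\qquad R_T:=Q_TQ_T^\dagger .
$$

The contraction $Q_T$ has range $H_n$, so $0\le R_T\le P$. Also $W_TR_TW_T=\Pi_T$. We will add approximately a multiple of $R_T$ to $A_T$, and take it from the effects that can afford it.

For $s\in H_n$, Fact 2.4 gives $(\mathbf 1-B_I)(\phi_Ts)=h_I(s\,\bar\partial\phi_T)$. Hence

$$
\|W_I(\mathbf 1-B_I)(\phi_Ts)\|\le cn^{-1/2}\|W_I\,s\,\bar\partial\phi_T\|.\tag{11}
$$

For two lists $U,T$, let $I=U\cap T$ and define

$$
Y_{UT}:=(B_I\phi_TQ_U)(B_I\phi_TQ_U)^\dagger=PY_{UT}P .
$$

By (9), $W_I=W_U$ on $\operatorname{supp}\phi_T$. Thus $\|W_I\phi_TQ_U\|_\infty\le1$, and (11) gives $\|W_I(\mathbf 1-B_I)\phi_TQ_U\|_\infty\le cn^{-1/2}$. It follows that

$$
Y_{UT}\approx_{U\cap T}\phi_TR_U\phi_T .\tag{12}
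$$

By (8), the same relation holds with $\approx_U$ and with $\approx_T$.

Next, (11) with $I=U$ shows that $\|(\mathbf 1-\Pi_U)\phi_T\Pi_U\|_\infty\le cn^{-1/2}$. Together with its adjoint, this bounds the commutator of $\phi_T$ and $\Pi_U$ by $cn^{-1/2}$. Since $\sum_T\phi_T^2=1$, we obtain

$$
\sum_TY_{UT}\approx_U\sum_T\phi_TR_U\phi_T\approx_UR_U .\tag{13}
$$

**Step 3: POVM construction.** Let $\ell$ be the number of lists, and define

$$
\Lambda_T:=A_T+\frac1\ell\sum_U\big(Y_{TU}-Y_{UT}\big).
$$

These operators are Hermitian and satisfy $\Lambda_T=P\Lambda_TP$. They sum to $P$ exactly, because the added terms cancel. By (9), (10), (12) and (13),

$$
W_T\Lambda_TW_T=\phi_T\Big(P-\frac1\ell\sum_UR_U\Big)\phi_T+\frac1\ell\,\Pi_T+O(n^{-1/2})
$$

in operator norm. The first term on the right lies between $0$ and $\mathbf 1$. The left-hand side is unchanged by compression with $\Pi_T$. Compressing both sides therefore gives, for large $n$,

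$$
0\le\big(\ell^{-1}-cn^{-1/2}\big)\Pi_T\le W_T\Lambda_TW_T\le3\Pi_T .
$$

So $\{\Lambda_T\}$ is a POVM on $H_n$, and $\Lambda_T\le3R_T$.

Finally, $R_T(z,z)=\sup\{|s(z)|^2:\ s\in H_n,\ \|W_Ts\|\le1\}$. On a coordinate ball of radius $1/n$ about $z$, both $W_T$ and the metric of $\mathcal O(n)$ vary by bounded factors. The sub-mean-value inequality on this ball gives $R_T(z,z)\le cn^{2\nu}e^{-n\varphi_T(z)}$. ∎

## 5. The Price of Noncommutativity

**Theorem 5.1 (Tightness).** Let $k$ be an integer with $1\le k\le\min\{L/2,M-L\}$, and let $\theta>1/k$. There are faithful states $\rho_1,\dots,\rho_M$ in dimension $\binom Mk+1$ for which $E_L<\theta\,C_L$.

The obstruction is that a polynomial of degree $n$ which must be small near $k$ points has only about $n/k$ zeros available for each of them. We use the following form of the classical Bernstein–Walsh argument.

**Lemma 5.2.** Let $e,x$ be orthonormal, and put $y_t:=e+tx$. Let $t_1,\dots,t_k\in\mathbb C$ have pairwise distances at least $2g>0$, and let $s>0$. For every $\Lambda\ge0$ on $\mathcal H^{\otimes n}$ there is a $t$ within distance $s$ of some $t_i$ such that

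$$
\langle y_t^{\otimes n}|\Lambda|y_t^{\otimes n}\rangle\ge\langle x^{\otimes n}|\Lambda|x^{\otimes n}\rangle\,(g^{k-1}s)^{2n/k}.
$$

*Proof.* Let $a:=\langle x^{\otimes n}|\Lambda|x^{\otimes n}\rangle$, which we may assume positive. The polynomial $p(t):=\langle x^{\otimes n}|\Lambda|y_t^{\otimes n}\rangle$ has degree $n$ and leading coefficient $a$. Put $q(t):=\prod_i(t-t_i)$. The rational function $p^k/q^n$ has poles only at the $t_i$ and equals $a^k$ at infinity. By the maximum principle, some $t$ with $|q(t)|=g^{k-1}s$ satisfies $|p(t)|\ge a(g^{k-1}s)^{n/k}$.

All factors of $q(t)$ other than a smallest one have modulus at least $g$, so $\min_i|t-t_i|\le s$. Now use $|p(t)|^2\le a\langle y_t^{\otimes n}|\Lambda|y_t^{\otimes n}\rangle$. ∎

*Proof of Theorem 5.1.* **Step 1: The states.** Let $J$ range over the $m=\binom Mk$ subsets of $[M]$ of size $k$. Let $\mathcal H$ have orthonormal basis $\{x\}\cup\{e_J\}$ and dimension $d=m+1$. Fix $\gamma>0$ with $\theta(1-2\gamma)>1/k$.

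For distinct $t_1,\dots,t_M\in(0,1)$, let $F_i$ be the projection onto the vector $x-t_i\sum_{J\ni i}e_J$. Set

$$
F_0:=|x\rangle\langle x|,\qquad Z_i:=\sum_{J\not\ni i}|e_J\rangle\langle e_J|,\qquad K_i:=F_i+\frac m\gamma Z_i,\qquad\rho_i:=\frac{\varepsilon^{K_i}}{\operatorname{Tr}\varepsilon^{K_i}},
$$

where $\varepsilon\in(0,1)$. Note that $F_iZ_i=0$, and that $K_i$ annihilates $e_J+t_ix$ whenever $i\in J$. Consequently $\rho_i\le\varepsilon^{K_i}\le d\rho_i$.

We take the $t_i$ so small that $\beta:=\max_i\|F_i-F_0\|_\infty/\gamma$ is below a threshold, fixed in Step 3, that depends only on $M$. Afterwards we let $\varepsilon\to0$.

**Step 2: Lists are unreliable.** In any list POVM, some $T$ has $\langle x^{\otimes n}|\Lambda_T|x^{\otimes n}\rangle\ge\binom ML^{-1}$. Choose $J$ disjoint from $T$. Let $2g$ be the least distance between the $t_i$. Apply Lemma 5.2 to $\Lambda_T$ with $e=e_J$, the points $(t_i)_{i\in J}$, and $s=\sqrt\varepsilon$.

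The resulting vector $y=e_J+tx$ has $|t-t_i|\le\sqrt\varepsilon$ for some $i\in J$. Then $Z_iy=0$ and $\|F_iy\|^2\le\varepsilon$, so $\langle y|\varepsilon^{-K_i}|y\rangle\le\|y\|^2+1\le6$. This gives $|y\rangle\langle y|\le6d\rho_i$, whence

$$
\operatorname{Tr}[\rho_i^{\otimes n}\Lambda_T]\ge\binom ML^{-1}\Big(\frac{g^2\varepsilon^{1/k}}{6d}\Big)^n .
$$

Since $i\notin T$,

$$
E_L\le\frac1k\log\frac1\varepsilon+\log\frac{6d}{g^2}.\tag{14}
$$

**Step 3: Exclusion is reliable.** For an operator $O$ on $\mathcal H$, let $O^{(n)}$ be the sum of its $n$ single-site copies. Define the spectral projections

$$
P_i:=\{K_i^{(n)}\le(1-2\gamma)n\},\qquad\Gamma:=\{F_0^{(n)}\ge(1-\gamma)n\},\qquad N:=\mathbf 1-\Gamma .
$$

Fix $S$ with $|S|=L+1$. We construct a POVM $\{G_i\}_{i\in S}$ with $P_iG_i=0$.

We have $P_i\le\{F_i^{(n)}\le(1-2\gamma)n\}$. The Davis–Kahan theorem [5, Theorem VII.3.1] states that $\|\{A\le a\}\{B\ge b\}\|_\infty\le\|A-B\|_\infty/(b-a)$ for Hermitian $A,B$ and $a<b$. It gives $\|P_i\Gamma\|_\infty\le\beta$ for every $n$. Thus $P_iNP_i\ge(1-\beta^2)P_i$. Taking the inverse on the range of $P_i$, put

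$$
V_i':=-NP_i(P_iNP_i)^{-1}P_i\Gamma .
$$

Then $P_i(\Gamma+V_i')=0$ and $\|V_i'\|_\infty\le\beta/(1-\beta^2)$.

Each basis word in the range of $N$ contains some letter $e_J$ more than $\gamma n/m$ times. Assign each such word to one such $J$. This gives an orthogonal decomposition $N=\sum_JN_J$. If $i\notin J$, then $\frac m\gamma Z_i^{(n)}>n$ on the range of $N_J$, so

$$
P_iN_J=0\qquad\text{for }i\notin J.\tag{15}
$$

For each $J$ choose $j(J)\in S\setminus J$, and set

$$
V_i:=V_i'-\sum_{J:\,j(J)=i}N_J\sum_{l\in S}V_l' .
$$

Then $V_i=NV_i\Gamma$, $\sum_{i\in S}V_i=0$ and $P_i(\Gamma+V_i)=0$. The positive operators

$$
G_i':=\frac1{L+1}(\Gamma+V_i)(\Gamma+V_i)^\dagger
$$

therefore satisfy $P_iG_i'=0$ and sum to $\Gamma+\Delta$, where $\Delta:=\frac1{L+1}\sum_{i\in S}V_iV_i^\dagger=N\Delta N$. We fix the threshold for $\beta$ so that $\|\Delta\|_\infty\le1/m$.

The remainder $N-\Delta$ is the sum, over unordered pairs $J\ne J'$, of the operators

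$$
\frac{N_J(\mathbf 1-\Delta)N_J+N_{J'}(\mathbf 1-\Delta)N_{J'}}{m-1}-N_J\Delta N_{J'}-N_{J'}\Delta N_J .
$$

Each of these is positive because $\|\Delta\|_\infty\le1/m$. Since $2k\le L$, there is an index $i\in S\setminus(J\cup J')$, and we add the operator to $G_i'$. By (15), the result is a POVM $\{G_i\}$ with $P_iG_i=0$.

Hence $\operatorname{Tr}[\rho_i^{\otimes n}G_i]\le\operatorname{Tr}[\rho_i^{\otimes n}(\mathbf 1-P_i)]\le d^n\varepsilon^{(1-2\gamma)n}$, and

$$
C_L\ge(1-2\gamma)\log\frac1\varepsilon-\log d .
$$

Comparing this with (14) for small $\varepsilon$ proves the theorem. ∎

*Remark 5.3 (Short lists).* Theorem 5.1 gives a strict loss only for $L\ge4$. A composite test of the kind studied in [16] gives one for every $L\ge2$. Let $e,x,f$ be an orthonormal basis of $\mathbb C^3$. For small $\eta>0$, take $L$ hypotheses equal to $\rho$ and two further hypotheses $\sigma_\pm$, where

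$$
\rho\propto|f\rangle\langle f|+\eta^3|x\rangle\langle x|+\eta^{20}\mathbf 1,\qquad
\sigma_\pm\propto|e\pm\eta x\rangle\langle e\pm\eta x|+\eta^4|x\rangle\langle x|+\eta^{20}\mathbf 1 .
$$

Any $L+1$ hypotheses include $\rho$ and one of $\sigma_\pm$, and $\operatorname{Tr}[\sqrt\rho\sqrt{\sigma_\pm}]=O(\eta^{7/2})$. The binary Chernoff bound [1] gives $C_L\ge\frac72\log\frac1\eta-O(1)$.

Now consider the list consisting of all copies of $\rho$. If it has probability below $1/2$ on $x^{\otimes n}$, the error is at least $\frac12(c\eta^3)^n$, since every other list omits a copy of $\rho$. Otherwise, Lemma 5.2 with $k=2$, $g=\eta$ and $s=\eta^2$ gives the same bound under $\sigma_+$ or $\sigma_-$. Here $c$ is an absolute constant. Thus $r(L+2,L)\le6/7$.

## Appendix A. Regularization of the Envelope

The use of a transitive group to bound derivatives of an envelope goes back to Bedford and Taylor [4].

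**Lemma A.1.** Let $v$ be smooth on $X$, and let $\hat u$ be the infimum of all admissible $u\ge v$. Then $\hat u$ is continuous. For every $\eta>0$ there are $\tau>0$ and a smooth $\tilde u\ge0$ with

$$
\mathrm i\partial\bar\partial\tilde u\le2\omega,\qquad\hat u-\eta\le\tilde u\le(\hat u-\tau)_+ .
$$

*Proof.* Put $b:=\max\{v,0\}$. The competitors in the infimum are the admissible $u\ge b$, and they include all large constants.

If $u$ is a competitor and $V$ is unitary, then so is $u(V\,\cdot)+c\|V-\mathbf 1\|_\infty$, because $b$ is Lipschitz. Hence $\hat u$ is Lipschitz. A continuous supremum of plurisubharmonic functions is plurisubharmonic, so $\hat u$ is itself a competitor.

For anti-Hermitian $A$, the inequality

$$
b(z)\le\tfrac12\big(b(e^Az)+b(e^{-A}z)\big)+c\|A\|_\infty^2\tag{16}
$$

holds because it holds for both $v$ and $0$. Its right-hand side with $\hat u$ in place of $b$ is therefore a competitor. So $\hat u$ also satisfies (16).

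Let $\bar u(z):=\int\hat u(Vz)\,\mathrm d\mu(V)$, where $\mu$ is a probability measure with smooth density on the unitary group. Then $\bar u$ is smooth and admissible, and it satisfies (16) with the same constant. Every geodesic of $X$ has the form $t\mapsto e^{tA}z$, so (16) bounds the real Hessian of $\bar u$ from below. Admissibility bounds the trace of this Hessian from above. The Hessian is thus bounded independently of $\mu$.

Since $\bar u\ge0$, Taylor's formula along geodesics now gives $|\nabla\bar u|^2\le c\,\bar u$. Equivalently,

$$
\mathrm i\,\partial\bar u\wedge\bar\partial\bar u\le c_0\,\bar u\,\omega,
$$

with $c_0$ independent of $\mu$.

Choose a smooth nondecreasing $\zeta:\mathbb R\to[0,1]$ that vanishes near $-\infty$, equals $1$ on $[0,\infty)$, and has $\zeta'\le1/c_0$. Define

$$
f(t):=\int_0^t\zeta\big(\log(2s/\eta)\big)\,\mathrm ds .
$$

Then $0\le f'\le1$ and $0\le c_0tf''(t)\le1$. For some $\tau>0$ we also have $t-\eta/2\le f(t)\le(t-2\tau)_+$.

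Now concentrate $\mu$ near the identity so that $|\bar u-\hat u|\le\min\{\tau,\eta/2\}$, and put $\tilde u:=f(\bar u)$. The pointwise bounds follow, and

$$
\mathrm i\partial\bar\partial\tilde u=f'(\bar u)\,\mathrm i\partial\bar\partial\bar u+f''(\bar u)\,\mathrm i\,\partial\bar u\wedge\bar\partial\bar u\le2\omega .\qquad∎
$$

## Appendix B. Division of the Bergman Kernel

We adapt Hörmander's Koszul complex argument [10], with a separate weight for each component and with operator norms in place of $L^2$ norms.

**Lemma B.1.** In the setting of Theorem 4.1, let $\{\chi_T\}$ be a smooth partition of unity subordinate to $\{\Omega_T\}$. There are operators $A_T=PA_TP$ with $\sum_TA_T=P$ and $A_T\approx_T\chi_T(z,w)P(z,w)$.

*Proof.* Let $\overline X$ be the conjugate complex manifold. Consider smooth $(0,q)$-forms on $X\times\overline X$ with values in $\mathcal O(n)\boxtimes\overline{\mathcal O(n)}$, and let $\mathsf D=\bar\partial_z+\partial_w$ be the Dolbeault differential. Such a form is the kernel of an operator on the $L^2$ space of $\mathcal O(n)$-valued $(0,\bullet)$-forms on $X$, so the norms $\|\cdot\|_{(I)}$ apply to it. A form $A$ of degree zero is $\mathsf D$-closed exactly when $A=PAP$.

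With the usual signs for graded tensor products, put $\mathsf h_I:=h_I\otimes\mathbf 1+B_I\otimes\overline{h_I}$. Fact 2.4 gives

$$
\mathsf D\mathsf h_I+\mathsf h_I\mathsf D=\mathbf 1-B_I\otimes\overline{B_I}.
$$

Thus $\mathsf D\mathsf h_IA=A$ for every closed $A$ of positive degree. On each bidegree, $\mathsf h_I$ acts as $A\mapsto h_IA\pm B_IAh_I^\dagger$. Since $\|W_Ih_IW_I^{-1}\|_\infty\le cn^{-1/2}$ and $\|W_IB_IW_I^{-1}\|_\infty\le1$,

$$
\|\mathsf h_IA\|_{(I)}\le cn^{-1/2}\|A\|_{(I)}.\tag{17}
$$

Adjoin an odd exterior generator $\xi_T$ for each of the $\ell$ lists. Let $\iota$ be the odd derivation that kills forms and has $\iota\xi_T=1$. Then $\iota^2=0$ and $\iota\mathsf D=-\mathsf D\iota$.

To the monomial $\xi_{T_0}\cdots\xi_{T_q}$ attach the set $I=T_0\cap\dots\cap T_q$. Measure its coefficient in $\|\cdot\|_{(I)}$, and let $\mathsf h$ act on that coefficient as $\mathsf h_I$. Write $\|\cdot\|_*$ for the largest of the coefficient norms. Removing a generator enlarges $I$. So by (8), $\iota$ is bounded in $\|\cdot\|_*$, uniformly in $n$, on terms with at least two generators.

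Set

$$
\chi:=\sum_T\chi_T\xi_T,\qquad \alpha_q:=\chi\,(\mathsf D\chi)^q\,P(z,w).
$$

From $\iota\chi=1$ and $\mathsf DP=0$ we get

$$
\iota\alpha_0=P,\qquad\mathsf D\alpha_q=\iota\alpha_{q+1},\qquad\alpha_\ell=0 .
$$

The coefficient of $\xi_{T_0}\cdots\xi_{T_q}$ in $\alpha_q$ is $P(z,w)$ times a smooth form that is independent of $n$ and supported in $\Omega_{T_0}\cap\dots\cap\Omega_{T_q}$. By (7), its weighted kernel is bounded by $cD_ne^{-(1-\kappa)n\delta/2}$. Schur's test and (4) give $\|\alpha_q\|_*\le c$.

Define $\gamma_\ell:=0$ and, for $q=\ell-1,\dots,0$,

$$
\gamma_q:=\alpha_q+\iota\,\mathsf h\gamma_{q+1}.
$$

Then $\gamma_q$ has form degree $q$, and $\iota\gamma_q=\iota\alpha_q$. If $\gamma_{q+1}$ is closed, then

$$
\mathsf D\gamma_q=\iota\alpha_{q+1}-\iota\,\mathsf D\mathsf h\gamma_{q+1}=\iota\alpha_{q+1}-\iota\gamma_{q+1}=0 .
$$

By descending induction and (17), every $\gamma_q$ is closed and satisfies $\|\gamma_q-\alpha_q\|_*\le cn^{-1/2}$. The coefficients of $\gamma_0=\sum_TA_T\xi_T$ have the required properties. ∎
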